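# Necessary and Sufficient Conditions for Asymptotic Exponentiality of the Extinction Time of Contact Processes on Arbitrary Finite Networks, with Applications to First Exit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extinction time $N$ of a contact process started from full occupancy on a finite network with arbitrary infection rates and positive recovery rates. Up to absolute constants, the Kolmogorov distance between $N/\mathbf EN$ and $\mathrm{Exponential}(1)$ equals $\inf_{u>0}u^2/[(\mathbf EN)^2\,\mathbf P(N\le u)]$. Along any sequence of networks, an exponential limit is equivalent to each of three properties: the process forgets its initial state in time $o(\mathbf EN)$; the quasi-stationary decay rate is asymptotic to $1/\mathbf EN$; the moment generating function, standardized by that rate, converges to the exponential one. These estimates do not involve the size of the network. At the cost of factors polynomial in the size, the criterion reduces to one on pairs of sites, and its sufficiency extends to the first passage of any increasing statistic below a threshold. Applications include graphs of logarithmic diameter and Cayley graphs of abelian groups.

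## 1. Introduction

Pollak and Tartakovsky (2009) studied the first exit time from $[0,A]$ of a stochastically monotone recurrent Markov process on the half-line. Assuming that suitable stationary and quasi-stationary distributions exist, they proved that the exit time is asymptotically exponential, that the quasi-stationary distribution supplies the standardizing constant, and that the moment generating function converges. Their proof is a coupling, which they regarded as less general than the usual regeneration argument. It rests on the fact that two independent copies of the process eventually cross.

Both arguments break down for a system of many interacting components whose size grows with the exit time. The state space is only partially ordered, and there is no fixed recurrent set at which to regenerate. It is natural to ask exactly when the three conclusions survive, and whether coupling can then miss an exponential limit.

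We answer these questions for the contact process, or SIS epidemic, a basic monotone system of this kind. Its extinction time is asymptotically exponential on supercritical lattice boxes (Cassandro et al., 1984; Schonmann, 1985; Mountford, 1993). The same holds on all growing connected graphs when the infection rate exceeds the critical rate of $\mathbb Z$ (Mountford et al., 2016, for bounded degrees; Schapira and Valesin, 2017, in general). Can (2017) treats every infection rate on graphs whose maximal degree is large compared with the diameter. These are sufficient conditions, obtained by coupling through a suitable subgraph, such as a box, a long path or a large star. For reversible chains there are general bounds (Aldous and Brown, 1992), but the contact process is not reversible in general. We are not aware of an earlier necessary and sufficient condition.

We show that, for the extinction time on an arbitrary finite network, the three conclusions of Pollak and Tartakovsky are equivalent to one another and to a coupling condition. The error of the exponential approximation is determined, within absolute constants, by the probability of early extinction. The main tool is a correlation inequality of the type found by van den Berg and Kahn (2001) and van den Berg, Häggström and Kahn (2006).

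Section 2 states the results and Section 3 proves them. Section 4 discusses their limits. Section 5 gives examples and an application to false alarms.

## 2. Main Results

A *network* is a set $V$ of $n<\infty$ sites with recovery rates $\mu(x)>0$ and infection rates $\lambda(x,y)\ge0$, $x\ne y$. Neither symmetry nor connectedness is assumed.

We use the graphical construction (Liggett, 1999). Recovery marks at $x$ and arrows from $x$ to $y$ form independent Poisson processes with these rates. A path runs forward in time, may follow arrows, and avoids recovery marks. Let $X^A(t)$ be the set of sites reached at time $t$ by paths from $A\times\{0\}$. Then $X^{A\cup B}(t)=X^A(t)\cup X^B(t)$, so the process is stochastically monotone. Put

$$N=\inf\{t:X^V(t)=\emptyset\},\qquad m=\mathbf EN,\qquad S(t)=\mathbf P(N>t),\qquad F=1-S,$$

and $p=-\lim_{t\to\infty}t^{-1}\log S(t)$. By Lemma 1 below, $p$ is the exit rate from a quasi-stationary distribution.

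**Definition.** The *memory* of the process at time $w$ is

$$b(w)=\max_{A,B\subset V}\mathbf P\{X^A(w)\neq\emptyset,\ X^A(w)\cap B=\emptyset,\ X^V(w)\cap B\ne\emptyset\}.$$

Thus $b(w)$ is small when an infection that is still alive cannot be told apart from the fully started one by testing a fixed set of sites. We compare three numbers:

$$\Delta=\sup_{t\ge0}|S(t)-e^{-t/m}|,\qquad \varepsilon=\inf_{u>0}\frac{u^2}{m^2F(u)},\qquad \omega=\inf_{w>0}\Big\{b(w)+\frac wm\Big\}.$$

Let $\ell(x)=x\log(e/x)$ for $0<x\le1$, with $\ell(0)=0$ and $\ell(x)=1$ for $x>1$. The letter $C$ denotes absolute constants.

**Theorem 1.** *For every network:*

**(i)** $\varepsilon/32\le\Delta\le4\varepsilon$. *If $\varepsilon<1/4$, then $1\le pm\le1+4\varepsilon$.*

**(ii)** $\Delta/20\le\omega\le C\ell(\Delta)$.

**(iii)** *The distribution function $F$ is log-concave.*

**Corollary 1.** *For any sequence of networks the following are equivalent.*

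- (a) *$N/m$ converges in distribution to $\mathrm{Exponential}(1)$.*
- (b) *$pm\to1$.*
- (c) *$\mathbf E e^{zpN}\to1/(1-z)$ for every $z<1$.*
- (d) *There are times $w=o(m)$ with $b(w)\to0$.*
- (e) *There are times $u>0$ with $F(u)/(u/m)^2\to\infty$.*

*If instead $N/m$ converges in distribution to a variable $Z$ at Kolmogorov distance $d>0$ from $\mathrm{Exponential}(1)$, then $\mathbf P(Z\le y)\le4y^2/d$ for all $y>0$.*

The next theorem replaces pairs of sets by pairs of sites. Write

$$K_u(x,y)=\mathbf P\{y\in X^x(u)\},\qquad \theta_u(A)=\mathbf P\{X^A(u)\ne\emptyset\},\qquad\hat\theta_u(B)=\mathbf P\{X^V(u)\cap B\ne\emptyset\}.$$

Define the *cores* $U_u=\{x:\theta_u(x)\ge1/(8n)\}$ and $\hat U_u=\{y:\hat\theta_u(y)\ge1/(8n)\}$. Let $q(u)$ be the minimum of $K_u$ on $U_u\times\hat U_u$, with $q(u)=1$ if this set is empty. Put

$$R=\inf_{u>0}\frac{u}{q(u)},\qquad T=6n^5R .$$

For $n\ge2$ we have $R>0$, because $q(u)=O(u)$ as $u\to0$. Finally, let

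$$c(t)=\mathbf P\{\emptyset\ne X^A(t)\ne X^V(t)\text{ for some }A\}.$$

**Theorem 2.** *For every network with $n\ge2$:*

**(i)** $c(t)\le2^{-\lfloor t/T\rfloor}$ *for all $t\ge0$.*

**(ii)** $\Delta\le C\ell(T/m)$ *and* $R/m\le Cn^3\ell(\Delta)$.

*In particular, along a sequence with $n\to\infty$, $\Delta$ decays faster than every power of $n$ if and only if $R/m$ does.*

Now let $\varphi$ be a nondecreasing function of the infected set, and let $\varphi(\emptyset)\le a<\varphi(V)$. Define the first exit time

$$N_a^A=\inf\{t\ge0:\varphi(X^A(t))\le a\}.$$

Write $N_a=N_a^V$. Let $m_a$ be its mean, $p_a$ the decay rate of its tail, and $H_a$ a quasi-stationary distribution with rate $p_a$. Extinction is the case $\varphi(A)=|A|$, $a=0$.

**Theorem 3.** *Let $n\ge2$ and suppose that $\eta=\ell(T/m_a)\le1/40$. Put $w=T\lceil\log_2(m_a/T)\rceil$. Then:*

**(i)** *$1\le p_am_a\le1+30\eta$, and for $0\le z<1/(p_am_a)$,*
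$$\frac1{1-z}\le\mathbf Ee^{zp_aN_a}\le\frac1{1-zp_am_a}.$$

**(ii)** *For every $s\ge0$, the conditional law of $N_a-s$ given $N_a>s$ is within $30\eta$ of the exponential law with rate $p_a$ in total variation.*

**(iii)** *The law of $X^V(w)$ is within $30\eta$ of $H_a$ in total variation, and $\mathbf P(w<N_a^A\ne N_a)\le\eta$ for every $A$.*

Here is the idea behind Theorem 1. With one metastable state, extinction by a time $u\ll m$ needs one rare event and has probability about $u/m$. With two long-lived pockets that do not communicate, it needs two rare events and has probability of order $(u/m)^2$. The correlation inequality shows that every failure of coupling forces the second behavior, even when the pockets cannot be located in space.

## 3. Proofs

Let $Y^B$ be the dual process, that is, the contact process with all arrows reversed. The set of sites at time $t-s$ from which a path leads to $B\times\{t\}$ is distributed as $Y^B(s)$. Put

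$$f_t(A,B)=\mathbf P\{X^A(t)\cap B=\emptyset\}=\mathbf P\{Y^B(t)\cap A=\emptyset\}.$$

Then $f_t(A,V)=1-\theta_t(A)$, $f_t(V,B)=1-\hat\theta_t(B)$ and $f_t(V,V)=F(t)$. In particular, $X$ and $Y$ have the same $S$, $m$ and $p$.

The first lemma collects standard consequences of monotonicity. It holds for every exit time $N_a$, and we drop the index $a$.

**Lemma 1.** *We have $S(s+t)\le S(s)S(t)$ and $F(u)\le u/m$. There is a quasi-stationary distribution $H$ from which the exit time is exponential with rate $p$. Hence $S(t)\ge e^{-pt}$ and $pm\ge1$. Moreover,*

$$\frac1{1-z}\le\mathbf Ee^{zpN}\le\frac1{1-zpm},\qquad0\le z<\frac1{pm}.\tag{3.1}$$

*Proof.* Submultiplicativity follows from the Markov property and the maximality of $V$. It gives $m\le u\sum_{k\ge0}S(u)^k=u/F(u)$.

Let $Q$ be the generator killed at exit. The largest row sum of $e^{tQ}$ is $S(t)$, so $-p$ is the largest real part of an eigenvalue of $Q$. The Perron–Frobenius theorem for nonnegative, possibly reducible, matrices gives a probability vector $H$ with $He^{tQ}=e^{-pt}H$. By monotonicity $S(t)\ge e^{-pt}$, which also gives the lower bound in (3.1).

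For $0\le z<p$ put $L(z)=\int_0^\infty e^{zt}S(t)\,dt$ and $\psi(z)=z+1/L(z)$. Then $\psi(0)=1/m$, $\psi(z)>z$ and $\mathbf Ee^{zN}=1+zL=L\psi$. Also,

$$L^2\psi'=L^2-L'=\int_0^\infty\!\!\int_0^\infty e^{z(s+t)}[S(s)S(t)-S(s+t)]\,ds\,dt.\tag{3.2}$$

So $\psi\ge1/m$. This gives $\mathbf Ee^{zN}\le1/(1-zm)$ for $z<1/m$, which is the upper bound in (3.1). ∎

**Lemma 2.** *For all $t$ and all $A,A',B,B'\subset V$,*

$$f_t(A,B)\,f_t(A',B')\le f_t(A\cup A',B\cap B')\,f_t(A\cap A',B\cup B').$$

The case $A=A'$ is due to van den Berg and Kahn (2001) and, for directed graphs, van den Berg, Häggström and Kahn (2006). The case $A'=B'=V$ is a form of the conditional negative correlation studied in the latter paper. The proof below is their induction, applied at both ends.

*Proof.* First consider a finite directed graph whose edges are open independently. Let $f(A,B)$ be the probability that no open path, including paths of length zero, leads from $A$ to $B$. We use induction on the number of vertices.

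If $A\cap A'=B\cap B'=\emptyset$, the right side is 1. Otherwise, reversing all edges if necessary, we may assume $Z=B\cap B'\neq\emptyset$. If $Z$ meets $A\cup A'$, the left side is 0, so assume that it does not.

Let $\nu$ be the law of the set of vertices outside $Z$ that have an open edge into $Z$. It is a product measure, so $\nu(W)\nu(W')=\nu(W\cup W')\nu(W\cap W')$. Let $g$ be the function $f$ for the graph with $Z$ deleted. For $A_1$ disjoint from $Z$ and $B_1\supset Z$,

$$f(A_1,B_1)=\sum_W\nu(W)\,g\big(A_1,(B_1\setminus Z)\cup W\big).\tag{3.3}$$

Write $B_0=B\setminus Z$ and $B_0'=B'\setminus Z$. By the induction hypothesis, and because $g$ decreases in its second argument,

$$g(A,B_0\cup W)\,g(A',B_0'\cup W')\le g(A\cup A',W\cap W')\,g(A\cap A',B_0\cup B_0'\cup W\cup W').$$

The theorem of Ahlswede and Daykin (1978) states that if nonnegative functions on the subsets of a finite set satisfy $\alpha_1(W)\alpha_2(W')\le\alpha_3(W\cap W')\alpha_4(W\cup W')$ for all $W,W'$, then $\sum\alpha_1\sum\alpha_2\le\sum\alpha_3\sum\alpha_4$. Apply it to the four functions above, each multiplied by $\nu$. By (3.3) this completes the induction.

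For the contact process, cut $[0,t]$ into $k$ equal steps. Open the edge $(x,i)\to(x,i+1)$ if step $i$ has no recovery mark at $x$. Open $(x,i)\to(y,i+1)$ if it has an arrow from $x$ to $y$. These edges are independent. They reproduce the true connections unless some step contains two Poisson points, and the probability of that tends to 0 as $k\to\infty$. ∎

We need two special cases:

$$f_u(A,B)f_u(A,B')\le f_u(A,B\cap B')f_u(A,B\cup B'),\tag{3.4}$$

$$F(u)\,f_u(A,B)\le f_u(A,V)\,f_u(V,B).\tag{3.5}$$

**Lemma 3.** *Let $s,t\ge0$ and $u>0$. Take $X=X^A(s)$ and $Y=Y^B(t)$ independent, and put $D(A,B)=\mathbf E[f_u(X,Y);\,X\ne\emptyset,\,Y\ne\emptyset]$. Then*

$$D(A,B)\le\frac{[\theta_s(A)-\theta_{s+u}(A)]\,[\hat\theta_t(B)-\hat\theta_{t+u}(B)]}{F(u)}.\tag{3.6}$$

*Furthermore, $b(s+u+t)\le\max_{A,B}D(A,B)$ and $D(V,V)\ge S(s)S(t)-S(s+t)$.*

*Proof.* Inequality (3.6) follows from (3.5), since $\mathbf E[f_u(X,V);X\ne\emptyset]=\theta_s(A)-\theta_{s+u}(A)$, and likewise for $Y$.

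Realize $X$ on $[0,s]$, and realize $Y$ backwards on $[s+u,s+u+t]$. On the event in the definition of $b(s+u+t)$, both sets are nonempty and no path joins them across $[s,s+u]$. This proves the bound on $b$. Finally, $D(V,V)=S(s)S(t)-S(s+u+t)$, and $S$ is nonincreasing. ∎

Write $\varepsilon(u)=u^2/(m^2F(u))$ and $\omega(w)=b(w)+w/m$.

**Lemma 4.** *If $\varepsilon(u)\le1/4$, then $pm\le1+4\varepsilon(u)$. If $\omega(w)\le1/20$, then $pm\le1+3\omega(w)$.*

*Proof.* For $0\le z<p$,

$$\int_0^\infty e^{zs}[S(s)-S(s+u)]\,ds=\mathbf E\int_{(N-u)^+}^Ne^{zs}\,ds\le u\,\mathbf Ee^{zN}=uL\psi.\tag{3.7}$$

By (3.2), Lemma 3 and (3.7), $\psi'\le u^2\psi^2/F(u)$. Integrating,

$$\frac1z>\frac1{\psi(z)}\ge m-\varepsilon(u)m^2z,\qquad0<z<p.$$

With $x=zm$, this says that $x-\varepsilon(u)x^2<1$ for all $0<x<pm$. The number $x_0=2/(1+\sqrt{1-4\varepsilon(u)})\le2$ satisfies $x_0-\varepsilon(u)x_0^2=1$. Hence $pm\le x_0=1+\varepsilon(u)x_0^2\le1+4\varepsilon(u)$.

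For the second assertion, the definition of $b$ gives

$$f_w(A,B)\le b(w)+f_w(A,V)+f_w(V,B).$$

Use this in place of (3.5) to bound $D(V,V)$, with $u=w$. Then (3.2) and (3.7) give $\psi'\le b(w)+2w\psi$. Therefore $\psi(z)\le(1/m+b(w)z)e^{2wz}$, and so $x<e^{2x\omega(w)}$ for all $0<x<pm$. This inequality fails at $x=1+3\omega(w)$ when $\omega(w)\le1/20$. ∎

Let $\hat H$ be the quasi-stationary distribution of the dual process given by Lemma 1, for extinction. Put $h(A)=\hat H\{B:B\cap A\ne\emptyset\}$, so that $h(\emptyset)=0$ and $h(V)=1$. By duality,

$$\mathbf Eh(X^A(t))=\int[1-f_t(A,B)]\,\hat H(dB)=e^{-pt}h(A).\tag{3.8}$$

Define $r_t(A)=\theta_t(A)-e^{-pt}h(A)$. By (3.8), $0\le r_t\le1$ and $r_{s+t}(A)=\mathbf Er_t(X^A(s))$. Note that $r_t(V)=S(t)-e^{-pt}$.

**Lemma 5.** *Let $u>0$ and $\rho=F(u)/(1-e^{-pu})\in(0,1]$. For all $A$, $s\ge0$ and integers $k\ge0$,*

$$r_{s+ku}(A)\le(1-\rho)^kr_s(A)+pu\,\frac{1-\rho}{\rho}.\tag{3.9}$$

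*Moreover, for all $t\ge0$ and $w>0$,*

$$r_t(V)\le(pm)^2\varepsilon(u)\qquad\text{and}\qquad r_t(V)\le pm\,\omega(w).\tag{3.10}$$

*Proof.* Integrate (3.5) against $\hat H(dB)$. By (3.8),

$$1-\theta_u(A)\ge\rho\,[1-e^{-pu}h(A)].$$

For $A\ne\emptyset$ this yields

$$r_u(A)\le(1-\rho)[1-e^{-pu}h(A)]\le(1-\rho)[r_0(A)+pu].$$

The inequality between the outer terms is trivial for $A=\emptyset$. Averaging it over $X^A(s)$ gives $r_{s+u}\le(1-\rho)(r_s+pu)$, and iteration gives (3.9).

For $s\le u$ we have $r_s(V)\le1-e^{-ps}\le pu$. So (3.9) gives $r_t(V)\le pu/\rho\le p^2u^2/F(u)$ for all $t$. This is the first bound in (3.10).

Next, by (3.8) and the definition of $b$,

$$r_w(A)=\int\mathbf P\{X^A(w)\ne\emptyset,\ X^A(w)\cap B=\emptyset\}\,\hat H(dB)\le b(w)+\int f_w(V,B)\,\hat H(dB)\le b(w)+pw.$$

Hence $r_t(V)\le b(w)+pw$ for $t\ge w$, while $r_t(V)\le pw$ for $t\le w$. Since $pm\ge1$, the second bound follows. ∎

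The last lemma takes the place of the crossing argument on the half-line. Bounding near-connections by a variance is in the spirit of Aizenman, Kesten and Newman (1987).

**Lemma 6.** *Suppose that $K_u\ge q>0$ on $U\times\hat U$, where $U,\hat U\subset V$. Fix sites $x,y$ and an integer $k\ge1$. For $0\le j<k$, let $A_j=X^x(ju)$, and let $B_j$ be the set of sites at time $(j+1)u$ from which a path leads to $(y,ku)$. Put*

$$\pi_j=\mathbf P\{y\notin X^x(ku),\ A_j\cap U\ne\emptyset,\ B_j\cap\hat U\ne\emptyset\}.$$

*Then $k^{-1}\sum_j\pi_j\le\frac12\sqrt{|\hat U|/(qk)}$.*

*Proof.* We may assume that $\hat U\ne\emptyset$. Let $\mathcal F_t$ be generated by the Poisson points up to time $t$, and let $M_j=\mathbf P\{y\notin X^x(ku)\mid\mathcal F_{ju}\}$. This martingale ends in an indicator, so $\sum_j\mathbf E(M_{j+1}-M_j)^2\le1/4$.

Fix $j$ and let $\nu$ be the law of $B_j$. Since $B_j$ is independent of $\mathcal F_{(j+1)u}$,

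$$M_{j+1}=\sum_B\nu(B)\,\mathbf 1\{X^x((j+1)u)\cap B=\emptyset\}.$$

Write $f(B)=f_u(A_j,B)$. Then

$$\operatorname{Var}(M_{j+1}\mid\mathcal F_{ju})=\sum_{B,B'}\nu(B)\nu(B')\,[f(B\cup B')-f(B)f(B')].$$

Using (3.4) twice,

$$f(B\cup B')-f(B)f(B')\ge f(B\cup B')[1-f(B\cap B')]\ge f(B)f(B')[1-f(B\cap B')]\ge0.$$

Order the sites, and classify the sets $B$ that meet $\hat U$ by their first element in $\hat U$. If $A_j$ meets $U$ and $B,B'$ are in the same class, then $1-f(B\cap B')\ge q$. Keep only such pairs and apply the Cauchy–Schwarz inequality over the at most $|\hat U|$ classes:

$$\operatorname{Var}(M_{j+1}\mid\mathcal F_{ju})\ge\frac q{|\hat U|}\Big(\mathbf 1\{A_j\cap U\ne\emptyset\}\sum_{B\cap\hat U\ne\emptyset}\nu(B)f(B)\Big)^2.$$

The quantity in parentheses has expectation $\pi_j$. By Jensen's inequality, $\sum_j\pi_j^2\le|\hat U|/(4q)$. One more use of the Cauchy–Schwarz inequality finishes the proof. ∎

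**Proof of Theorem 1 (i).** The bound on $pm$ follows from Lemmas 1 and 4. Since $0\le e^{-t/m}-e^{-pt}\le(pm-1)/e$ and $r_t(V)\ge0$,

$$\Delta\le\max\Big\{\sup_tr_t(V),\ \frac{pm-1}e\Big\}.\tag{3.11}$$

If $\varepsilon(u)\le1/4$, then $pm\le2$, and (3.10), (3.11) and Lemma 4 give $\Delta\le4\varepsilon(u)$. If $\varepsilon(u)>1/4$, this bound is trivial.

Conversely, suppose that $0<\Delta\le1/4$. Choose $u$ with $1-e^{-u/m}=2\Delta$. Then $F(u)\ge\Delta$ and $u/m\le(4\log2)\Delta$, so

$$\varepsilon\le8\Delta.\tag{3.12}$$

If $\Delta=0$, then (3.12) follows by letting $u\to0$. If $\Delta>1/4$, Markov's inequality gives $F(2m)\ge1/2$, so $\varepsilon\le8\le32\Delta$. ∎

**Proof of Theorem 1 (ii).** If $\omega(w)\le1/20$, then Lemma 4, (3.10) and (3.11) give $\Delta\le2\omega(w)$. Otherwise $\Delta\le1\le20\omega(w)$.

For the other bound, note that $\omega\le1$, so we may assume $\Delta\le1/100$. Take any positive $\sigma\in[\Delta,1/100]$ and put $u=10\sigma m$. By (3.12) and part (i), $pm\le1.32$. Hence

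$$pu\le13.2\,\sigma,\qquad F(u)\ge1-e^{-10\sigma}-\sigma\ge8\sigma,\qquad\rho\ge\frac{F(u)}{pu}>\frac12 .$$

Let $k=\lceil\log_2(1/\sigma)\rceil$. By (3.9), $r_{ku}(A)\le\sigma+pu$ for every $A$. Therefore

$$\theta_{ku}(A)-\theta_{(k+1)u}(A)\le r_{ku}(A)+pu\le28\sigma.$$

The same bound holds for $\hat\theta$, because the dual process has the same $F$ and $p$. Lemma 3 now gives

$$b((2k+1)u)\le\frac{(28\sigma)^2}{8\sigma}=98\sigma.$$

Thus $\omega\le98\sigma+10(2k+1)\sigma\le C\ell(\sigma)$. Let $\sigma$ tend to $\Delta$. ∎

**Proof of Theorem 1 (iii).** Average (3.5) over independent $A=X^V(s)$ and $B=Y^V(t)$. This gives $F(u)F(s+u+t)\le F(s+u)F(u+t)$. Take $s=t$ and use the continuity of $F$. ∎

**Proof of Corollary 1.** The limit law in (a) is continuous, so (a) means $\Delta\to0$. By Theorem 1, this is equivalent to (d) and to (e), and it implies (b).

By Lemma 1, $pN$ can be coupled with an $\mathrm{Exponential}(1)$ variable $E\le pN$, and $\mathbf E(pN-E)=pm-1$. So (b) implies (a), and it implies (c) for $z\le0$. For $0<z<1$, (c) follows from (b) by (3.1). Conversely, $e^{zpN}-e^{zE}\ge z(pN-E)$ for $z>0$, so (c) implies (b).

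For the last assertion, $\liminf\Delta\ge d$, and Theorem 1(i) gives $F(ym)\le4y^2/\Delta$. Pass to the limit at continuity points and use right-continuity. ∎

**Proof of Theorem 2 (i).** Call a time interval *coupling* if every process started at its left end is, at its right end, either empty or equal to the process started there from $V$. An interval of length $t$ fails to be coupling with probability $c(t)$. An interval that contains a coupling subinterval is itself coupling. Hence $c(t)\le c(t_0)^{\lfloor t/t_0\rfloor}$, and it suffices to find $t_0\le T$ with $c(t_0)\le1/2$.

Choose $u$ with $u/q(u)\le\frac65R$. Put $k=\lceil4n^5/q(u)\rceil$ and $t_0=ku$, so that $t_0\le T$. If $[0,t_0]$ is not coupling, there are sites $x,y$ with

$$X^x(t_0)\ne\emptyset,\qquad y\in X^V(t_0)\setminus X^x(t_0).\tag{3.13}$$

Let $G_j$ be the event that every path across $[ju,(j+1)u]$ starts in $U_u$ and ends in $\hat U_u$. By the definition of the cores, $\mathbf P(G_j^c)\le2n/(8n)=1/4$.

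On $G_j$, (3.13) implies the event of Lemma 6 with $U=U_u$ and $\hat U=\hat U_u$. Thus $c(t_0)\le1/4+\sum_{x,y}\pi_j(x,y)$ for every $j$. Averaging over $j$,

$$c(t_0)\le\frac14+\frac{n^2}2\sqrt{\frac n{q(u)k}}\le\frac12.\qquad∎$$

**Proof of Theorem 2 (ii).** The first bound is trivial if $T\ge m$. Otherwise take $w=T\lceil\log_2(m/T)\rceil$. Then

$$c(w)\le T/m\le\ell(T/m),\qquad w/m\le\tfrac32\,\ell(T/m).\tag{3.14}$$

Since $b\le c$, Theorem 1(ii) gives $\Delta\le C\ell(T/m)$.

For the second bound, fix $w>0$ and suppose first that $b(w)\le1/(128n^2)$. Let $x\in U_w$ and $y\in\hat U_w$. The events $\{X^x(w)\ne\emptyset\}$ and $\{y\in X^V(w)\}$ are increasing in the edges of the discretization in Lemma 2. They are therefore positively correlated (Harris, 1960), and

$$K_w(x,y)\ge\theta_w(x)\hat\theta_w(y)-b(w)\ge\frac1{128n^2}.$$

So $R\le128n^2w$.

Suppose next that $b(w)>1/(128n^2)$. Since $S(2m)\le1/2$, the cores are empty at time $2m\lceil\log_2(16n)\rceil\le6nm$. So $R\le6nm\le768n^3m\,b(w)$.

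In both cases $R/m\le768n^3\omega(w)$. Minimize over $w$ and apply Theorem 1(ii). ∎

**Proof of Theorem 3.** The use of overlapping coupling intervals follows Schapira and Valesin (2017, Proposition 2.9). We drop the index $a$ and put $\gamma=4\eta\le1/10$. By Lemma 1 and (3.14), with $m$ now the mean exit time,

$$c(w)\le\eta,\qquad c(w)+F(2w)\le\gamma.$$

We claim that

$$S(s+w)\ge(1-2\gamma)S(s)\qquad\text{for all }s\ge0.\tag{3.15}$$

For $s\le w$ this holds because $S(s)-S(s+w)\le\gamma$ and $S(s)\ge1/2$.

Let $s>w$, and assume (3.15) at $s-w$. Suppose that $s<N\le s+w$. Then either $[s-w,s]$ is not coupling, or the process restarted from $V$ at time $s-w$ agrees with $X^V$ from time $s$ on and so exits by time $s+w$. The failure of coupling and the exit of the restarted process are determined by the Poisson points after $s-w$. Hence

$$S(s)-S(s+w)\le\gamma S(s-w)\le\frac{\gamma}{1-2\gamma}S(s)\le2\gamma S(s).$$

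This proves (3.15) by induction. In particular, $pw\le-\log(1-2\gamma)\le3\gamma$.

Start a process from $H$, using the same Poisson points. Its exit time $N^H\le N$ is exponential with rate $p$. If $N^H>w$ and $[0,w]$ is coupling, the two processes agree from time $w$ on. So

$$\mathbf P(N^H\ne N)\le pw+c(w)\le4\gamma.\tag{3.16}$$

The strong Markov property at $N^H$ and monotonicity give $m-1/p=\mathbf E(N-N^H)\le4\gamma m$. Thus $pm\le1+7\gamma$. Together with (3.1), this proves (i).

For (ii), restart from $V$ at time $s$, and let $N'$ be the further time until exit. It is distributed as $N$ and is independent of $\{N>s\}$. If $N>s+w$ and $[s,s+w]$ is coupling, then $N-s=N'$. By (3.15),

$$\mathbf P(N-s\ne N'\mid N>s)\le2\gamma+c(w)\le3\gamma.$$

With (3.16), the total variation distance is at most $7\gamma\le30\eta$.

For (iii), let $\mathcal E$ be any family of subsets of $V$. The coupling with the process started from $H$ gives

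$$\mathbf P\{X^V(w)\in\mathcal E\}\ge e^{-pw}H(\mathcal E)-c(w)\ge H(\mathcal E)-4\gamma.$$

Finally, $w<N^A\ne N$ is possible only if $[0,w]$ is not coupling. ∎

## 4. Remarks

1. Stochastic monotonicity alone does not give Corollary 1. Consider the chain on $\{0,\dots,k\}$ that moves down one step at rate $k/J$ and jumps to 0 at rate 1. It is stochastically monotone, and $p=1+k/J$. Started at $k$, it is absorbed at the minimum of an $\mathrm{Exponential}(1)$ time and a gamma time with shape $k$ and mean $J$. If $J=1$ and $k\to\infty$, then (e) holds and (a) fails. If $J\to\infty$ and $k/J\to\infty$, then (a) holds and (b) fails.

2. Necessity is proved only for the extinction time. For other thresholds, Theorem 3 gives a sufficient condition.

3. The powers of $n$ in Theorem 2 are not optimized. That theorem does not decide the cases in which $m/R$ is a small power of $n$, whereas Theorem 1 has no such gap. We do not know whether the logarithm in Theorem 1(ii) is needed.

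## 5. Examples and Applications

In Examples 1 and 2 the network is an undirected graph with recovery rate 1 and infection rate $\lambda>0$ along each edge. Put $\beta=e^{-2}(1-e^{-\lambda})$. Then $K_1(x,y)\ge\beta$ whenever $x$ and $y$ are equal or adjacent. We also use $K_{s+t}(x,z)\ge K_s(x,y)K_t(y,z)$.

### 5.1. Example 1: Graphs of Small Diameter

If the graph is connected and has diameter $D$, then $q(D)\ge\beta^D$, so $R\le D\beta^{-D}$. For every fixed $\lambda$, properties (a)–(e) therefore hold whenever

$$\frac{\log m}{D+\log n}\to\infty.$$

If $D\le\kappa\log n$ with $\kappa$ fixed and $n\to\infty$, it is enough that $m\ge n^{6+\kappa\log(1/\beta)}$. No large degrees and no lower bound on $\lambda$ are required.

The diameter is $O(\log n)$ with high probability for random regular graphs of fixed degree at least 3 (Bollobás and Fernandez de la Vega, 1982). The same is true of the giant component of a sparse supercritical Erdős–Rényi graph (Riordan and Wormald, 2010). On these graphs, every fixed $\lambda$ with a superpolynomial mean extinction time gives an exponential limit. One need not know where the epidemic threshold lies.

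Only the diameter of the core matters. Here $K$ is symmetric, so $\hat U_u=U_u$. For $x\in U_u$ and $v\le u$,

$$K_v(x,x)\ge\max_zK_{v/2}(x,z)^2\ge\frac1{64n^4}.$$

Hence, if $u\ge n$ and all sites of $U_u$ are within a finite graph distance $D_u$ of each other, then $R\le64n^4u\,\beta^{-D_u}$. This bound applies to disconnected graphs as well.

### 5.2. Example 2: Cayley Graphs of Abelian Groups

Let the graph be a connected Cayley graph of an abelian group of order $n\ge2$, for instance a torus or a hypercube. We show that

$$R\le Cn^{11}\qquad\text{for every }\lambda>0.\tag{5.1}$$

Properties (a)–(e) then hold whenever $m/n^{16}\to\infty$, even if $\lambda$ varies with $n$ and approaches a critical value.

Let $g$ be a generator or 0. Apply Lemma 6 with $u=1$, $U=\{z\}$ and $\hat U=\{z+g\}$, and sum over $z$. By translation invariance and independence,

$$\mathbf P\{(A_j+g)\cap B_j\ne\emptyset\}=K_{k-1}(x+g,y)$$

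for each $j$. On this event, either $y\in X^x(k)$ or the event of Lemma 6 occurs for some $z$. Averaging over $j$,

$$K_{k-1}(x+g,y)\le K_k(x,y)+\frac n{2\sqrt{\beta k}}.$$

Take $k=\lceil4n^8/\beta\rceil$, and apply this inequality $n$ times along a path from $x$ to $x'$, allowing zero steps. This gives

$$K_{k+n}(x,y)\ge K_k(x',y)-\frac1{4n^2}\qquad\text{for all }x,x',y.$$

If $S(k)\ge1/2$, then $\sum_{x',y}K_k(x',y)\ge1/2$. By symmetry, each $y$ has some $x'$ with $K_k(x',y)\ge1/(2n^2)$. Hence $q(k+n)\ge1/(4n^2)$. If $S(k)<1/2$, the cores are empty at time $k\lceil\log_2(8n)\rceil$. In either case $R\le20n^{10}/\beta$.

For $\lambda\ge1/(2n)$ we have $\beta\ge1/(20n)$, and (5.1) follows. For $\lambda<1/(2n)$, comparison with a branching process gives $S(t)\le ne^{-t/2}$. The cores are then empty by time $C\log n$, so (5.1) holds again.

### 5.3. Example 3: Criteria That Need No Coupling

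Consider any network with unit recovery rates, and put $\Pi=\prod_x\big(1+\sum_y\lambda(x,y)\big)$. The infection dies by time $u$ if every site recovers before time $u$ and before sending any arrow. This has probability at least $(1-e^{-u})^n/\Pi$. Taking $u=\log(2n)$, Lemma 1 and Theorem 1 give

$$m\le2\Pi\log(2n),\qquad\Delta\le\frac{8\,\Pi\log^2(2n)}{m^2}.$$

So the exponential law holds as soon as $m$ is much larger than $\sqrt\Pi\,\log(2n)$, roughly the square root of its elementary upper bound.

In the other direction, let $m_1$ and $m_2$ be the mean extinction times of the process restricted to two disjoint sets of sites. The restricted processes are independent and lie below $X^V$. Hence $F(u)\le u^2/(m_1m_2)$ by Lemma 1, and Theorem 1 gives

$$\Delta\ge\frac{m_1m_2}{32m^2}.$$

### 5.4. Application to False Alarms

Suppose that an endemic infection is monitored, and that a change in its rates is declared when a nondecreasing statistic $\varphi$, such as a weighted count of infected sites, falls to the level $a$. If the rates never change and the process starts from $V$, then $N_a$ is the run length to false alarm.

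Under the assumption of Theorem 3, parts (i) and (ii) give

$$\sup_{s,v\ge0}\big|\mathbf P(N_a\le s+v\mid N_a>s)-(1-e^{-v/m_a})\big|\le C\,\ell(T/m_a).$$

The average run length $m_a$ thus determines every local false alarm probability up to this additive error. This extends to networks the use of the exponential approximation proposed by Pollak and Tartakovsky (2009). The time $T$ depends on neither $\varphi$ nor $a$. It is polynomial in $n$ on connected graphs of logarithmic diameter with fixed $\lambda$, and on the graphs of Example 2 for all $\lambda$.
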